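# Exactly Conservative Neural Networks: Exponential Cost for Sigmoid, Tanh, SiLU and GELU, Polynomial Cost for ReLU

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which feedforward networks $F:\mathbb R^d\to\mathbb R^d$ are exactly gradient fields, and how much approximation power this constraint costs. For the sigmoid, tanh, SiLU and GELU activations we give a complete classification, valid for all depths, widths, skip connections and weights. After redundant neurons are removed, such a network is a gradient field if and only if it consists of a symmetric affine map and parallel one-dimensional networks, each reading and writing along a single direction. For ReLU the opposite holds. A ReLU network with $S$ neurons that approximates a smooth potential well enough can be converted into an exact gradient field that approximates the gradient of the potential, with $O(dS+d^2)$ neurons up to a logarithmic factor. Together these results give an exponential separation between activations. For an explicit density, conservative ReLU networks approximate the score to accuracy $\varepsilon$ with $O(d^2\log^2(d/\varepsilon))$ neurons, whereas conservative networks with any of the four smooth activations need $\Omega(2^{d/2})$ neurons to reach a constant relative error. We also prove a stable form of the obstruction for arbitrary smooth activations under an incoherence condition.

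## 1 Introduction

Many of the vector fields learned by deep networks are known in advance to be gradients. Examples are the score $\nabla\log p$ in generative modeling [19], the optimal denoiser in imaging [16], and the forces in molecular dynamics. We consider networks of the type

$$
z_k(x)=\langle w_k,x\rangle+\theta_k+\sum_{j<k}c_{kj}\,\sigma(z_j(x)),\qquad F(x)=Bx+a_0+\sum_{k=1}^m a_k\,\sigma(z_k(x)), \tag{1}
$$

where $\sigma:\mathbb R\to\mathbb R$ is the activation and $m$ is the number of neurons. This form includes fully connected, convolutional and residual networks. It excludes layers that multiply or divide signals, such as gates, attention and input-dependent normalization. We call $F$ *conservative* if $F=\nabla V$ for some $V\in C^1(\mathbb R^d)$.

### 1.1 Energy networks, direct networks, and the issue of exactness

A gradient field can be modeled by differentiating a scalar energy network, or directly by a vector-valued network. The merits of the two choices have been debated at length [3, 10, 17]. The direct network is cheaper to evaluate and is the common choice, but its Jacobian is in general not symmetric. It then defines no density, and algorithms built on it, such as regularization by denoising, lose the objective they were meant to minimize [16]. Penalties reduce the asymmetry without removing it [3].

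With one hidden layer there is a simple remedy. If the weights are tied, so that $a_k$ is a multiple of $w_k$, and $B$ is symmetric, then $F$ is conservative [12, 20]. One would like to have a similar remedy for deep networks.

### 1.2 Scope of the paper: the price of exact conservativeness

We address three questions.

1. Which choices of weights make (1) conservative?
2. Can a conservative network still profit from depth?
3. Does the answer depend on the activation?

For unconstrained approximation the activation hardly matters, since the usual activations simulate ReLU on compact sets with constant overhead [24]. Under the exact constraint it turns out to decide between polynomial and exponential size. Any scheme for tying weights selects a nongeneric set of parameters, so the first question has to be answered for all weights.

### 1.3 State of the art

Conservative autoencoders with one hidden layer were studied in [11, 12, 20]. The gradient networks of [4] include deep designs. Those that use only coordinatewise activations and linear maps compute gradients of sums of ridge functions, and the others use operations outside (1).

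The closest earlier result is due to Saremi [18]. By comparing backward paths in a layered network, he concluded that a conservative network with more than one hidden layer can represent only one feature in its first layer. Some hypothesis on the weights is needed for this, as the coordinatewise map $x\mapsto\tanh(\tanh x)$ shows. Moreover, the symmetry of a sum over paths passes to the individual paths only if paths cannot cancel. They can cancel even for an analytic activation. With $z=\sin x_1+\sin x_2$ we have

$$
\partial_i\sin z=\tfrac12\cos(z+x_i)+\tfrac12\cos(z-x_i),\qquad i=1,2, \tag{2}
$$

which is a conservative sine network whose second layer mixes two independent features.

Linear independence of the neurons of deep sigmoidal networks over the constants is known from the theory of identifiability [8, 21]. We need independence with nonconstant coefficients, which we obtain from differential algebra [1, 13]. To our knowledge, neither a classification valid for all weights, nor a lower bound on the size of conservative networks, nor an efficient general construction of them was available.

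### 1.4 Contributions of this paper

The curl of a network is a sum with one term per neuron. Each term is built from the output weight of the neuron and from its *entangled weight* $\nabla z_k$, a notion we take from [9]. Our results concern the possibility of cancellation in this sum.

For sigmoid, tanh, SiLU and GELU we prove that cancellation never occurs. This yields the classification in Theorem 3, and it gives Saremi's conclusion whenever the graph of neurons is connected. For ReLU, Theorem 6 shows that cancellation can be arranged for every efficiently approximable smooth potential. Theorem 8 turns these two results into an exponential separation for score matching. Finally, Theorem 9 bounds cancellation quantitatively for any $C^2$ activation when the entangled weights are incoherent.

### 1.5 Organization of the paper

Section 2 computes the derivatives of a network. Section 3 contains the classification, Section 4 the ReLU construction, and Section 5 the separation. Section 6 treats general activations, and Section 7 lists open problems.

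### 1.6 Notation

We write $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$ for the ReLU, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. We set

$$
a\wedge v=av^\top-va^\top,\qquad \operatorname{curl}F=DF-DF^\top .
$$

The standard Gaussian density on $\mathbb R^n$ is $\gamma_n$, and $\Phi$ is the distribution function of $\gamma_1$. The sigmoid is $s(t)=1/(1+e^{-t})$, SiLU is $t\,s(t)$, and GELU is $t\,\Phi(t)$. Together with tanh, we call these the *standard smooth activations*. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Feedforward networks and the decomposition of the curl

**Definition 1 (Reduced network).** In a network (1), neuron $j$ is a *parent* of $k$, and $k$ is a *child* of $j$, if $c_{kj}\ne0$. These pairs are the edges of the *neuron graph*. A neuron without parents has *level* one. Otherwise its level exceeds the largest level of a parent by one. The network is *reduced* if

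- no $z_k$ is constant;
- $z_k\ne\pm z_j$ as functions whenever $k\neq j$;
- every neuron $k$ has a child or satisfies $a_k\ne0$.

For the standard smooth activations, every network can be reduced without changing $F$ or adding neurons. A constant neuron is absorbed into the shifts, and an unused neuron is deleted. If $z_k=\pm z_j$ with $j<k$, then $\sigma(z_k)$ is an affine function of $\sigma(z_j)$ and $z_j$, so neuron $k$ can be eliminated by substitution.

We define the entangled weights $v_k$ and the backward weights $\bar a_k$ by

$$
v_k=\nabla z_k=w_k+\sum_{j<k}c_{kj}\sigma'(z_j)v_j,\qquad \bar a_k=a_k+\sum_{j>k}c_{jk}\sigma'(z_j)\bar a_j .
$$

The second formula below is [9, Proposition 2], extended to skip connections.

**Proposition 2.** *If $\sigma\in C^2(\mathbb R)$, then a network (1) with any number of outputs satisfies*

$$
DF=B+\sum_k\sigma'(z_k)\,a_kv_k^\top,\qquad \nabla^2F_i=\sum_k\sigma''(z_k)\,\bar a_{k,i}\,v_kv_k^\top . \tag{3}
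$$

*Proof.* The first formula is the chain rule. Differentiating once more gives

$$
\nabla^2\big(\sigma(z_k)\big)=\sigma''(z_k)v_kv_k^\top+\sigma'(z_k)\sum_{j<k}c_{kj}\nabla^2\big(\sigma(z_j)\big).
$$

Substitute this into $\nabla^2F_i$ for $k=m,m-1,\dots,1$. When neuron $k$ is reached, the coefficient of $\nabla^2(\sigma(z_k))$ is $\bar a_{k,i}$. ∎

In particular, $\operatorname{curl}F=B-B^\top+\sum_k\sigma'(z_k)\,a_k\wedge v_k$.

## 3 The classification for standard smooth activations

**Theorem 3.** *Let $F:\mathbb R^d\to\mathbb R^d$ be a reduced network with a standard smooth activation. The following are equivalent.*

1. *The Jacobian $DF$ is symmetric on some nonempty open set.*
2. *The matrix $B$ is symmetric, and for every connected component $\mathcal C$ of the neuron graph there is a unit vector $u_{\mathcal C}$ such that all $w_k$ and $a_k$ with $k\in\mathcal C$ are multiples of $u_{\mathcal C}$.*
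3. *The network is conservative.*

*In this case there are univariate networks $f_{\mathcal C}$ such that*

$$
F(x)=Bx+a_0+\sum_{\mathcal C}u_{\mathcal C}\,f_{\mathcal C}(\langle u_{\mathcal C},x\rangle). \tag{4}
$$

Depth can therefore shape the univariate profiles $f_{\mathcal C}$, but no neuron ever combines two different directions. The potential is a quadratic function plus at most $m$ ridge functions.

We derive the theorem from an independence statement. All fields below lie in the fraction field of the complex-valued real-analytic functions on $\mathbb R^d$, whose constants are $\mathbb C$. Let $K_\ell$ be the field generated over $\mathbb C$ by $x_1,\dots,x_d$ and all $\sigma^{(r)}(z_k)$, where $r\ge0$ and $k$ has level at most $\ell$. By induction, $K_\ell$ is closed under the derivations $\partial_i$. It contains $z_k$ and the entries of $v_k$ for every neuron of level at most $\ell+1$.

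**Proposition 4.** *Consider a reduced network with a standard smooth activation, and let $\ell\ge1$. The constant $1$ and the functions $\sigma'(z_k)$, with $k$ of level $\ell$, are linearly independent over $K_{\ell-1}$.*

For the first three activations, we show that any relation would contain a term with a pole that no other term has. GELU has no poles, so there we prove that the functions $\Phi(z_k)$ are algebraically independent.

### 3.1 Proof of Proposition 4 for sigmoid, tanh and SiLU

We use the following theorem of Ax [1, Theorem 3].

> In a field with derivations $\partial_1,\dots,\partial_d$ and constant field $\mathbb C$, let $q_1,\dots,q_n$ be linearly independent over $\mathbb Q$ modulo constants. Let $t_\nu\neq0$ satisfy $\partial_it_\nu=t_\nu\partial_iq_\nu$ for all $i,\nu$. Then the transcendence degree of $\mathbb C(q,t)$ over $\mathbb C$ is at least $n+\operatorname{rank}(\partial_iq_\nu)$.

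Since $\tanh t=2s(2t)-1$, it suffices to treat sigmoid and SiLU. With $E_k=e^{-z_k}$ we have, respectively,

$$
\sigma'(z_k)=\frac{E_k}{(1+E_k)^2},\qquad \sigma'(z_k)=\frac{1+E_k+z_kE_k}{(1+E_k)^2}. \tag{5}
$$

**Step 1: free coordinates.** The functions $z_k-z_k(0)$ generate a free abelian group. Choose a basis $q_1,\dots,q_n$ and set $t_\nu=e^{q_\nu}$. Then $E_k=\kappa_kt^{\alpha_k}$ with $\kappa_k>0$ and $\alpha_k\in\mathbb Z^n\setminus\{0\}$. By induction on $k$, each $z_k$ lies in $\mathbb C(x,t)$, and hence so does each $q_\nu$.

For all but countably many $\lambda\in\mathbb R$, the functions $q_1,\dots,q_n,\lambda x_1,\dots,\lambda x_d$ are linearly independent over $\mathbb Q$ modulo constants. Their Jacobian has rank $d$. By Ax's theorem, the field generated by the $n+2d$ functions $t_\nu,x_i,e^{\lambda x_i}$ has transcendence degree at least $n+2d$. Thus $x_1,\dots,x_d,t_1,\dots,t_n$ are algebraically independent, and $\mathbb C[x,t^{\pm1}]$ is a unique factorization domain.

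**Step 2: every neuron brings a new exponent.** We now argue by induction on $\ell$. Let $\Lambda\subset\mathbb Z^n$ be generated by the $\alpha_j$ of level below $\ell$, so that

$$
K_{\ell-1}\subset\mathbb C(x,t^\alpha:\alpha\in\Lambda).
$$

We claim that $\alpha_k\notin\mathbb Q\Lambda$ if $k$ has level $\ell$. Otherwise $z_k$ is a linear combination of $1$ and of preactivations of lower level. For $\ell=1$ this makes $z_k$ constant. For $\ell\ge2$, taking gradients shows that

$$
\sum_{j\text{ of level }\ell-1}c_{kj}\sigma'(z_j)v_j
$$

has entries in $K_{\ell-2}$. The induction hypothesis gives $c_{kj}v_j=0$ for all these $j$. This is impossible, because $k$ has a parent $j$ of level $\ell-1$ and $z_j$ is not constant.

**Step 3: an unshared pole.** Suppose that $\sum_{j\in I}g_j\sigma'(z_j)\in K_{\ell-1}$, where $I$ is a nonempty set of neurons of level $\ell$ and $0\ne g_j\in K_{\ell-1}$. Since the network is reduced, we can choose $k\in I$ such that no other $j\in I$ satisfies $z_j=rz_k$ with $|r|\ge1$. Write $\alpha_k=\nu\alpha$ with $\alpha\in\mathbb Z^n$ primitive and $\nu\ge1$ an integer, and set

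$$
P=\kappa_k^{1/\nu}t^\alpha-e^{\mathrm i\pi/\nu}.
$$

After a unimodular change of the exponents we have $t^\alpha=t_1$, so $P$ is prime. It divides $1+E_k$.

Suppose that $P$ divides $1+E_j$ for some $j\in I$. Then $t^{\alpha_j}$ is constant modulo $P$, so $\alpha_j=\nu'\alpha$ for an integer $\nu'$, and

$$
\kappa_j\kappa_k^{-\nu'/\nu}e^{\mathrm i\pi\nu'/\nu}=-1 .
$$

Hence $r=\nu'/\nu$ is an odd integer and $\kappa_j=\kappa_k^r$. This means $z_j=rz_k$, and therefore $j=k$.

By Step 2, distinct elements of $\Lambda$ are distinct modulo $\mathbb Z\alpha$. Hence $P$ divides no nonzero element of $\mathbb C[x,t^{\pm1}]$ whose $t$-exponents lie in $\Lambda$. Every nonzero element of $K_{\ell-1}$ therefore has order zero at $P$. This applies to all $g_j$ and $z_j$ with $j\in I$. By (5), the $k$-th term of the sum has negative order at $P$, and all other terms have nonnegative order. The sum cannot lie in $K_{\ell-1}$. ∎

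### 3.2 Proof of Proposition 4 for GELU

Here we use Ostrowski's theorem, in the form given by Kolchin [13].

> Let $K\subset K'$ be fields with commuting derivations $\partial_1,\dots,\partial_d$ and the same constant field $\mathbb C$. Let $y_1,\dots,y_n\in K'$ have all their first derivatives in $K$. If they are algebraically dependent over $K$, then a nontrivial $\mathbb C$-linear combination of them lies in $K$.

Write $\varphi_k=\gamma_1(z_k)$ and $\Phi_k=\Phi(z_k)$. Define the rings $A_0=\mathbb C$, $R_0=\mathbb C[x]$ and

$$
A_\ell=R_{\ell-1}[\varphi_k^{\pm1}:k\text{ of level }\ell],\qquad R_\ell=A_\ell[\Phi_k:k\text{ of level }\ell].
$$

They are closed under all $\partial_i$. The next lemma collects standard facts about such rings, which we prove for completeness.

**Lemma 5.** *Let $R$ be one of these rings, and let $\ell\ge1$.*

1. *If $g\in\operatorname{Frac}R$ and $\partial_ig\in Rg+R$ for all $i$, then $g\in R$.*
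2. *Call two Laurent monomials in the $\varphi_k$ of level $\ell$ equivalent if their quotient is a unit of $R_{\ell-1}$. Then $A_\ell=\bigoplus_\chi R_{\ell-1}\chi$, where $\chi$ runs over representatives of the classes. Each summand is closed under all $\partial_i$.*

*Proof.* We first show that every nonzero ideal of $R$ that is closed under all $\partial_i$ contains $1$. This is true for $\mathbb C$. The rings are built by steps $R'\subset R'[y]$ with $\partial_iy\in R'$, and steps $R'\subset R'[y^{\pm1}]$ with $\partial_iy/y\in R'$. It suffices to show that such an ideal $I$ of the larger ring contains a nonzero element of $R'$.

If $y$ is algebraic over $\operatorname{Frac}R'$, take a nonzero element of $I$ and an equation of least degree for it over $R'$. The constant term is nonzero and lies in $I$.

If $y$ is transcendental, take a nonzero polynomial $f=\sum_{j=0}^nf_jy^j\in I$ of least degree. In the two kinds of step, respectively, the elements

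$$
f_n\partial_if-(\partial_if_n)f\qquad\text{and}\qquad f_n\partial_if-\big(\partial_if_n+nf_n\,\partial_iy/y\big)f
$$

lie in $I$ and have smaller degree, so they vanish. Thus $f/f_n$, respectively $f/(f_ny^n)$, is constant. In both cases $f_n\in I$.

For the first assertion, consider the nonzero ideal $\{a\in R:ag\in R\}$. It is closed under $\partial_i$, because $(\partial_ia)g=\partial_i(ag)-a\partial_ig$. Hence it contains $1$.

For the second assertion, note that every monomial satisfies $\partial_i\chi/\chi\in R_{\ell-1}$. By the first assertion, a monomial in $\operatorname{Frac}R_{\ell-1}$ is a unit of $R_{\ell-1}$. Suppose that there is a linear relation over $\operatorname{Frac}R_{\ell-1}$ among inequivalent monomials, and take a shortest one. Dividing by one term and differentiating gives a shorter relation, which must be trivial. So the quotient of any two terms is constant, contradicting inequivalence. ∎

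We prove by induction on $\ell$ the statement

$$
\text{the }\Phi_k\text{ of level }\ell\text{ are algebraically independent over }\operatorname{Frac}A_\ell. \tag{6}
$$

It implies the proposition, because $\sigma'(z_k)=\Phi_k+z_k\varphi_k$ and $K_{\ell-1}\subset\operatorname{Frac}A_\ell$.

**Step 1: degrees.** By the induction hypothesis, $R_{\ell-1}$ is a polynomial ring over $A_{\ell-1}$. Its variables are the $\Phi_j$ of level $\ell-1$, or the $x_i$ if $\ell=1$. Degrees below refer to these variables. The derivations do not raise the degree, and they act on the top-degree part by differentiating its coefficients.

Each $z_k$ of level $\ell$ has degree exactly one. For $\ell\ge2$, its coefficient at $\Phi_j$ is $c_{kj}z_j$. In particular, $z_k$ is not a unit of $R_{\ell-1}$. Projecting an equation $z_kg=1$ onto the summand $R_{\ell-1}$ in Lemma 5 shows that it is not a unit of $A_\ell$ either.

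**Step 2: the $\varphi_k$ of level $\ell$ are pairwise inequivalent.** Suppose that $\chi=\varphi_j/\varphi_k$ is a unit of $R_{\ell-1}$, with $j\ne k$. Then it is a unit of $A_{\ell-1}$. The function

$$
w=(z_k-z_j)(z_k+z_j)
$$

satisfies $\partial_iw=2\partial_i\chi/\chi\in A_{\ell-1}$. Both factors of $w$ are nonzero and at least one has degree one, so $\deg w\ge1$.

If $\ell=1$, then $\chi$ and hence $w$ are constant, a contradiction. If $\ell\ge2$, the top-degree coefficients of $w$ must be constants. In a graded monomial order, the leading coefficient of $w$ is the product of the leading coefficients of its two factors. One of these is a nonzero multiple of a preactivation of level $\ell-1$. That preactivation would be a unit of $A_{\ell-1}$, contrary to Step 1 at level $\ell-1$.

**Step 3: conclusion.** If (6) fails, Ostrowski's theorem gives constants $\lambda_k$, not all zero, with $g=\sum_k\lambda_k\Phi_k\in\operatorname{Frac}A_\ell$. By Lemma 5 we have $g\in A_\ell$. Fix $k$ with $\lambda_k\ne0$ and $i$ with $\partial_iz_k\ne0$. Let $g_k\varphi_k$ be the component of $g$ in $R_{\ell-1}\varphi_k$. By Step 2, comparing the corresponding components of $\partial_ig$ gives

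$$
\partial_ig_k-g_kz_k\,\partial_iz_k=\lambda_k\,\partial_iz_k .
$$

The right-hand side is nonzero, so $g_k\ne0$. But then $g_kz_k\partial_iz_k$ has larger degree than both other terms, a contradiction. ∎

### 3.3 Proof of Theorem 3

The second statement implies (4), hence the third statement, and the third implies the first. Assume the first. By analyticity, $\operatorname{curl}F=0$ everywhere.

We use the following consequence of Proposition 4. Suppose that $g_0+\sum_k\sigma'(z_k)g_k=0$, where $g_0$ is constant and $g_k\in K_{\ell-1}$ for $k$ of level $\ell$. Then all coefficients vanish, as one sees by considering the largest level at which some $g_k\ne0$. Applied to the entries of the curl, this gives

$$
B=B^\top,\qquad a_k\wedge v_k\equiv0\quad\text{for all }k. \tag{7}
$$

Let $U_k$ be the span of $w_k$ and of the $w_j$ of all ancestors $j$ of $k$. We claim that

$$
U_k=\operatorname{span}\{v_k(x):x\in\mathbb R^d\}.
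$$

Clearly $v_k(x)\in U_k$. Conversely, suppose that

$$
0\equiv\langle u,v_k\rangle=\langle u,w_k\rangle+\sum_j\sigma'(z_j)\,c_{kj}\langle u,v_j\rangle .
$$

The same consequence of Proposition 4 gives $\langle u,w_k\rangle=0$, and $\langle u,v_j\rangle\equiv0$ for every parent $j$. By induction, $u\perp U_k$. This proves the claim.

Each $U_k$ is nonzero, because $z_k$ is not constant. By (7), $U_k=\mathbb Ra_k$ whenever $a_k\ne0$. In a reduced network every neuron is such a $k$ or an ancestor of one, so every $U_k$ is a line. Along an edge from $j$ to $k$ we have $U_j\subset U_k$, and hence equality. The line is therefore the same throughout a connected component. ∎

**Remark (Other constraints).** The same argument applies to the trace of $DF$. A reduced network with a standard smooth activation is divergence-free if and only if $\operatorname{tr}B=0$ and $a_k\perp U_k$ for all $k$.

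## 4 The construction of conservative ReLU networks

**Theorem 6.** *Let $R\ge1$, $0<\varepsilon\le1$, $\beta>0$ and $Q=[-16R,16R]^d$. Let $E\in C^1(Q)$ have a gradient that is bounded by $\beta$ and $\beta$-Lipschitz. Suppose that a scalar ReLU network $N$ with $S$ neurons satisfies*

$$
|N-E|\le\beta\Big(\frac{\varepsilon}{16d}\Big)^4\quad\text{on }Q .
$$

*Then there is a ReLU network $F$, conservative on all of $\mathbb R^d$, with at most*

$$
(3d+1)S+Cd^2\log(2dR/\varepsilon)
$$

*neurons, such that $\|F-\nabla E\|\le\beta\varepsilon$ on $[-R,R]^d$. Moreover, $\|F(x)\|\le\beta(2dR/\varepsilon)^C(1+\|x\|)$ for all $x$.*

Differentiating $N$ does not prove this. Its gradient is in general discontinuous, so it is not a ReLU network, and it need not be close to $\nabla E$.

We take as potential a smoothed maximum of exponentially many paraboloids centered on a grid. This is a discrete form of sup-convolution [14], smoothed by the sparsemax map [15]. The grid is a union of $2d$ cubic grids, shifted along the diagonal. The main point is that each cubic grid contributes at most one paraboloid at any given $x$, and does so only where rounding to that grid is unambiguous. Rounding by bit extraction [2] and the splitting into subgrids [23] are familiar tools in approximation theory. Here they have to be combined so that the output is exact at every point.

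### 4.1 Preliminaries: the potential and its relevant grid points

After scaling and subtracting a constant, assume $\beta=1$ and $E(0)=0$. Set

$$
M=\Big(\frac{16d}{\varepsilon}\Big)^2,\qquad h=\frac{\varepsilon}{M\sqrt d},\qquad \rho=\frac1{32d},\qquad \tau=Mh^2\rho .
$$

Then $|N-E|\le M^{-2}$ on $Q$. Let $J$ be the least integer with $2^Jh\ge2(R+3)$. For $j=0,\dots,2d-1$ define

$$
o_j=-(R+3)+\frac{hj}{2d},\qquad \Gamma_j=o_j\mathbf 1+h\{0,\dots,2^J-1\}^d,\qquad \Gamma=\bigcup_j\Gamma_j\subset Q .
$$

The sets $\Gamma_j$ are disjoint. Their union contains every point of the shifted lattice

$$
o_0\mathbf 1+h\Big(\mathbb Z^d+\frac1{2d}\mathbb Z\mathbf 1\Big)
$$

that lies in $[-R-2,R+2]^d$. To each $g\in\Gamma$ we attach the affine function

$$
\lambda_g(x)=N(g)+M\langle g,x-g/2\rangle=N(g)-\tfrac M2\|g-x\|^2+\tfrac M2\|x\|^2 .
$$

We also use $2d$ *walls* $\lambda_{\pm i}(x)=H(\pm x_i-R-\frac12)$, where the constant $H$ is fixed below.

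For a finite list $\lambda$ of real numbers, let

$$
\mathcal S(\lambda)=\max_p\ \langle p,\lambda\rangle-\tfrac\tau2\|p\|^2,
$$

where $p$ ranges over probability vectors. As the conjugate of a strongly convex function, $\mathcal S$ is $C^1$, and its gradient is the maximizer. The optimality conditions give

$$
p_\iota=\frac{(\lambda_\iota-\vartheta)_+}{\tau},\qquad \vartheta=\max_{r\ge1}\frac{(\text{sum of the }r\text{ largest entries})-\tau}{r}. \tag{8}
$$

In particular, $\vartheta\ge\max\lambda-\tau$. Entries that are at most $\max\lambda-\tau$ receive weight zero, and they can be added or deleted without changing the other weights.

Let $\lambda(x)$ list all grid functions and walls. Our potential and its gradient are

$$
V(x)=\mathcal S(\lambda(x))-\tfrac M2\|x\|^2,\qquad \nabla V(x)=M\sum_{g\in\Gamma}p_g\,g+H\sum_{i=1}^d(p_{+i}-p_{-i})e_i-Mx. \tag{9}
$$

Call $g\in\Gamma$ *relevant* at $x$ if $\lambda_g(x)>\max_{g'\in\Gamma}\lambda_{g'}(x)-\tau$.

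**Lemma 7.** *Let $\|x\|_\infty\le R+1$ and $y^*=x+\nabla E(x)/M$. Every relevant $g$ satisfies*

$$
\|g-y^*\|\le h\sqrt d,\qquad \|g-y^*\|_\infty\le h\big(\tfrac12-4\rho\big).
$$

*Proof.* Put $u_g=(g-y^*)/h$. By Taylor's theorem,

$$
|N(g)-E(x)-\langle\nabla E(x),g-x\rangle|\le M^{-2}+\tfrac12\|g-x\|^2\le2M^{-2}+h^2\|u_g\|^2 .
$$

Complete the square, and use $M^3h^2=256d$ and $M\ge256d^2$. This gives

$$
\lambda_g(x)=c(x)-\frac{Mh^2}2\big(\|u_g\|^2+\delta_g\big),\qquad |\delta_g|\le\frac1{64d}+\frac{\|u_g\|^2}{128d^2},
$$

where $c(x)$ does not depend on $g$. In particular, $|\delta_g|\le\rho$ if $\|u_g\|^2\le d$. A relevant $g$ satisfies

$$
\|u_g\|^2+\delta_g<\|u_{g'}\|^2+\delta_{g'}+2\rho\qquad\text{for all }g'\in\Gamma. \tag{10}
$$

All lattice points within distance $h\sqrt d$ of $y^*$ belong to $\Gamma$, and one of them has $\|u_{g'}\|^2\le d/4$. Hence (10) gives $\frac{127}{128}\|u_g\|^2\le\frac d4+4\rho$, which implies the first bound.

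For the second bound write $u=u_g$. By symmetry, suppose that $u_i>\frac12-4\rho$. Consider

$$
u'=u-e_i+\frac{\mathbf 1}{2d},\qquad u''=u-\frac{\mathbf 1}{2d}.
$$

Both vectors correspond to lattice points, and

$$
\frac{\|u'\|^2+\|u''\|^2}2=\|u\|^2+\frac12-u_i-\frac1{4d}<\|u\|^2-4\rho .
$$

So some $g'\in\Gamma$ has $\|u_{g'}\|^2<\|u_g\|^2-4\rho$. Since $|\delta_g|,|\delta_{g'}|\le\rho$, this contradicts (10). ∎

### 4.2 Proof of Theorem 6

We build a ReLU network that equals $\nabla V$ everywhere.

**Step 1: locating $y^*$.** With $d+1$ copies of $N$, compute

$$
y_i=x_i+\tfrac12\big(N(x+2e_i/M)-N(x)\big),\qquad i\in[d].
$$

For $\|x\|_\infty\le R+1$, Taylor's theorem gives $\|y-y^*\|_\infty\le2M^{-2}\le h\rho$.

**Step 2: rounding with a failure signal.** For each class $j$ and coordinate $i$, start from $t_{J-1}=(y_i-o_j)/h+\frac12$. For $l=J-1,\dots,0$ compute

$$
b_l=\min\{1,(t_l-2^l)_+/\rho\},\qquad t_{l-1}=t_l-2^lb_l .
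$$

Set $\hat g_{j,i}=o_j+h\sum_l2^lb_l$. Let $\pi_j\ge0$ be the sum of $(2-|t_l-2^l|/\rho)_+$ over all $i$ and $l$. Two properties follow.

- We always have $\hat g_j\in Q$. Either all bits of class $j$ lie in $\{0,1\}$, so that $\hat g_j\in\Gamma_j$, or $\pi_j\ge1$.
- Suppose that $\|x\|_\infty\le R+1$ and that $g=o_j\mathbf 1+hn\in\Gamma_j$ is relevant. By Lemma 7 and Step 1, the starting value for coordinate $i$ lies in $[n_i+3\rho,n_i+1-3\rho]$. The $b_l$ are then the binary digits of $n_i$, so $\hat g_j=g$ and $\pi_j=0$. In particular, $\Gamma_j$ contains at most one relevant point.

**Step 3: products.** For $b\in[0,1]$ and $s\in\mathbb R$, put

$$
\mu(b,s)=\big(s-16R(1-b)\big)_+-\big(-s-16R(1-b)\big)_+ .
$$

Then $|\mu(b,s)|\le|s|$ always, and $\mu(b,s)=bs$ if $b\in\{0,1\}$ and $|s|\le16R$. Define

$$
\hat g_{j,i}*s=o_js+h\sum_l2^l\mu(b_l,s).
$$

This equals $\hat g_{j,i}s$ if the bits are binary and $|s|\le16R$. In all cases its absolute value is at most $20R|s|$.

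**Step 4: the short list.** With $2d$ further copies of $N$, compute

$$
\hat\lambda_j=N(\hat g_j)+M\sum_i\hat g_{j,i}*\big(x_i-\hat g_{j,i}/2\big)-H\pi_j .
$$

Both $|\hat\lambda_j+H\pi_j|$ and $|\lambda_g(x)|$ are bounded by $H_0(1+\|x\|_\infty)$, where $H_0=CMdR^2$. Fix

$$
H=2H_0(R+2)+2\tau .
$$

Apply (8) to the short list formed by the $\hat\lambda_j$ and the walls, and call the resulting weights $\hat p$. This takes $O(d^2)$ neurons, since the $4d$ entries can be sorted by pairwise maxima and minima. The output of the network is

$$
F_i(x)=M\sum_j\hat g_{j,i}*\hat p_j+H(\hat p_{+i}-\hat p_{-i})-Mx_i .
$$

We have used $(3d+1)S+O(d^2J)$ neurons, and $J=O(\log(2dR/\varepsilon))$.

**Step 5: exactness.** If $\|x\|_\infty\ge R+1$, the largest wall is at least $H_0(1+\|x\|_\infty)+\tau$. In both the full list and the short list only walls then have positive weight, so $F(x)=\nabla V(x)$.

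Now let $\|x\|_\infty\le R+1$. If $\Gamma_j$ contains a relevant point $g$, then $\hat\lambda_j=\lambda_g(x)$. If it contains none, then

$$
\hat\lambda_j\le\max_{g\in\Gamma}\lambda_g(x)-\tau .
$$

Indeed, if the bits are binary, then $\hat\lambda_j\le\lambda_{\hat g_j}(x)$ and $\hat g_j$ is not relevant. Otherwise $\pi_j\ge1$, and the inequality follows from the choice of $H$.

The two lists therefore have the same maximum and the same entries above that maximum minus $\tau$. By (8), their positive weights agree. The products in the output are exact when $\hat p_j>0$, and they vanish when $\hat p_j=0$. Hence $F(x)=\nabla V(x)$.

**Step 6: accuracy.** For $\|x\|_\infty\le R$, all walls are at most $-H/2$ and have weight zero. By (9) and Lemma 7,

$$
\|F(x)-\nabla E(x)\|=M\Big\|\sum_gp_g(g-y^*)\Big\|\le Mh\sqrt d=\varepsilon .
$$

The global growth bound also follows from (9). ∎

## 5 An exponential separation for score matching

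Let $d=2n$, and write points of $\mathbb R^d$ as $\xi=(x,y)$ with $x,y\in\mathbb R^n$. Consider the density and the score-matching loss

$$
p(\xi)\propto\gamma_d(\xi)\,e^{U(\xi)},\qquad U(x,y)=\tfrac12\cos(2\langle x,y\rangle),\qquad \mathcal L(F)=\mathbb E_p\|F-\nabla\log p\|^2 .
$$

We have $e^{-1}\le p/\gamma_d\le e$ and $\mathbb E_p\|\nabla\log p\|^2=O(d)$.

**Theorem 8.**

1. *Every conservative network $F$ with a standard smooth activation and $m\le 2^{d/2}/20000-d-1$ neurons satisfies $\mathcal L(F)\ge d/22$.*
2. *For every $\varepsilon\in(0,\frac12)$ there is a conservative ReLU network $F$ with $O(d^2\log^2(d/\varepsilon))$ neurons and $\mathcal L(F)\le\varepsilon^2$.*

The lower bound places no restriction on the depth or on the size of the weights. It is caused by the exact constraint. For SiLU and GELU, $\sigma(Tt)/T\to t_+$ uniformly as $T\to\infty$. Unconstrained networks with these activations therefore approximate the network in the second statement uniformly, with the same number of neurons.

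Given Theorem 3, the lower bound becomes a depth separation in the sense of [5, 7]. Our rank argument is a Gaussian variant of Daniely's argument on products of spheres [5].

### 5.1 Proof of the lower bound

All norms of functions in this proof are Gaussian $L^2$ norms. We have

$$
\nabla_x\log p=-x-\Psi(x,y),\qquad \Psi(x,y)=y\sin(2\langle x,y\rangle).
$$

Reduce the network, let $F_x$ denote its first $n$ outputs, and put $G=-F_x-x$. By (4), $G$ is a sum of at most $m+d+1$ functions $a f(\langle u,\xi\rangle)$, where $a\in\mathbb R^n$, $\|u\|=1$, and $f$ is Lipschitz. Moreover, $\mathcal L(F)\ge e^{-1}\|\Psi-G\|^2$.

We need three estimates for $\Psi$. First, integrating over $x$ gives

$$
\|\Psi\|^2=\tfrac12\Big(n-\mathbb E\,\|y\|^2e^{-8\|y\|^2}\Big)\ge0.47\,n .
$$

Second, regard $\Psi$ as the kernel of an operator $T:L^2(\gamma_n)\to L^2(\gamma_n;\mathbb R^n)$. With $\hat g(\omega)=\int e^{\mathrm i\langle\omega,x\rangle}g(x)\,dx$, we have

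$$
Tf(y)=y\,\operatorname{Im}\widehat{f\gamma_n}(2y).
$$

Both $\gamma_n(y)$ and $\|y\|^2\gamma_n(y)$ are at most $(2\pi)^{-n/2}$. Plancherel's theorem therefore gives

$$
\|Tf\|^2\le(2\pi)^{-n/2}\,2^{-n}(2\pi)^n\int f^2\gamma_n^2\,dx\le2^{-n}\|f\|^2 . \tag{11}
$$

Third, let $\Pi$ be the orthogonal projection onto polynomials of total degree less than $K=2200n$. The Hermite expansion gives

$$
\|\Psi-\Pi\Psi\|^2\le\frac{\mathbb E\|D\Psi\|_F^2}{K}\le\frac{\mathbb E\big(4\|y\|^4+2n+8\|x\|^2\|y\|^2\big)}K\le\frac{22n^2}K=0.01\,n .
$$

The projection $\Pi$ maps $f(\langle u,\xi\rangle)$ to a polynomial of degree less than $K$ in $\langle u,\xi\rangle=\langle u',x\rangle+\langle u'',y\rangle$. Expanding in powers of $\langle u',x\rangle$ shows that this kernel has rank at most $K$. Hence $\Pi G$ has rank

$$
r\le K(m+d+1)\le0.11\,n\,2^n .
$$

The $L^2$ norm of a kernel is the Hilbert–Schmidt norm of its operator. By the Eckart–Young theorem and (11),

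$$
\|\Psi-\Pi G\|^2\ge\|\Psi\|^2-r2^{-n}\ge0.36\,n .
$$

Consequently,

$$
\|\Psi-G\|\ge\|\Pi\Psi-\Pi G\|\ge0.6\sqrt n-0.1\sqrt n=\tfrac12\sqrt n,
$$

and $\mathcal L(F)\ge n/(4e)\ge d/22$. ∎

### 5.2 Proof of the upper bound

We use two known approximation results. For $T\ge1$ and $\eta\in(0,\frac12)$, ReLU networks approximate the product on $[-T,T]^2$ to uniform error $\eta$ with $O(\log(T/\eta))$ neurons [22]. They approximate the cosine on $[-T,T]$ to the same error with $O(\log^2(T/\eta))$ neurons [6].

Let $R=C_1\log(d/\varepsilon)$, where $C_1$ is a large constant. On $[-16R,16R]^d$, the gradient and the Hessian of $U$ are bounded by $\beta=CdR^2$. Apply Theorem 6 to $U$ with accuracy parameter $\varepsilon/(2\beta)$. The required error of $N$ is inverse polynomial in $d/\varepsilon$, so $S=O(d\log^2(d/\varepsilon))$ neurons suffice.

Adding the linear field $-\xi$ gives a conservative ReLU network $F$ of the stated size, with error at most $\varepsilon/2$ on $[-R,R]^d$. The complement of this cube has probability at most $2ed\,e^{-R^2/2}$. By the growth bound in Theorem 6,

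$$
\mathbb E_p\|F-\nabla\log p\|^4\le(dR/\varepsilon)^C .
$$

By the Cauchy–Schwarz inequality, the complement contributes at most $\varepsilon^2/2$ to the loss when $C_1$ is large enough. ∎

## 6 Guarantees for arbitrary activations under incoherence

Example (2) shows that Theorem 3 does not extend to all smooth activations. Cancellation is nevertheless excluded, in a stable way, when the entangled weights are incoherent.

Fix a point $x$ at which all $v_k\ne0$. Let $\widehat V$ be the matrix with columns $\hat v_k=v_k/\|v_k\|$, and put $\rho_{jk}=\langle\hat v_j,\hat v_k\rangle$. Define

$$
\Delta(x)=\lambda_{\min}\big((\rho_{jk}^2)_{j,k}\big)-\|\widehat V\|^2\max_{j\ne k}|\rho_{jk}| .
$$

This quantity equals one for orthogonal entangled weights, and it can remain positive for $m>d$.

**Theorem 9.** *Let $\sigma\in C^2(\mathbb R)$ be arbitrary. At the point $x$,*

$$
\sum_{i=1}^d\|\partial_i\operatorname{curl}F\|_F^2\ \ge\ \Delta(x)\sum_{k=1}^m\sigma''(z_k)^2\,\|v_k\|^2\,\|\bar a_k\wedge v_k\|_F^2 . \tag{12}
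$$

*Suppose in addition that $\Delta(x)>0$, that $\sigma''(z_k(x))\ne0$ for all $k$, and that every neuron has a child or a nonzero output weight. If $DF$ is symmetric near $x$, then all neurons have level one and each $a_k$ is a multiple of $w_k$.*

*Proof.* Let $r_k$ be the component of $\sigma''(z_k)\|v_k\|^2\bar a_k$ orthogonal to $v_k$. By (3),

$$
\partial_i\operatorname{curl}F=\sum_k\hat v_{k,i}\,r_k\wedge\hat v_k .
$$

The left-hand side of (12) therefore equals

$$
2\sum_{j,k}\rho_{jk}^2\langle r_j,r_k\rangle-2\sum_{j\ne k}\rho_{jk}\langle r_j,\hat v_k\rangle\langle r_k,\hat v_j\rangle .
$$

The first sum is at least $\lambda_{\min}((\rho_{jk}^2))\sum_k\|r_k\|^2$. The absolute value of the second is at most

$$
\max_{j\ne k}|\rho_{jk}|\sum_{j,k}\langle r_k,\hat v_j\rangle^2\le\max_{j\ne k}|\rho_{jk}|\,\|\widehat V\|^2\sum_k\|r_k\|^2 .
$$

Since $2\|r_k\|^2$ is the $k$-th summand on the right of (12), the inequality follows.

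The additional hypotheses persist near $x$, so $\bar a_k\wedge v_k=0$ there. Suppose that the largest level is at least two, and let $k$ attain it. Then $k$ has no child, so $\bar a_k=a_k\ne0$. Thus $\nabla z_k$ is parallel to a fixed vector near $x$, and $\nabla^2z_k$ is a multiple of $v_kv_k^\top$.

On the other hand, (3) applied to the scalar network $z_k$ writes $\nabla^2z_k$ as a combination of the $v_jv_j^\top$ with $j<k$. The parent $j$ with the largest index has coefficient $\sigma''(z_j)c_{kj}\ne0$. The matrices $v_jv_j^\top$, $j\in[m]$, are then linearly dependent, which contradicts $\Delta(x)>0$.

Hence all neurons have level one, and $\bar a_k\wedge v_k=0$ reads $a_k\wedge w_k=0$. ∎

## 7 Conclusion and outlook

For sigmoid, tanh, SiLU and GELU, no way of tying the weights of a deep network (1) produces a potential beyond a quadratic plus a sum of ridge functions. Exact conservativeness can therefore cost exponentially many neurons. To avoid this cost with these activations one needs further operations, such as the products that arise when an energy network is differentiated. ReLU networks need no further operations and pay only a polynomial price. Several questions remain open.

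- Our classification does not cover softplus, for which we have only Theorem 9. It would be desirable to characterize all analytic activations for which conservative networks have the form (4).
- Theorem 6 is a statement about representation. It does not provide a family of ReLU networks that stays conservative under unconstrained training.
- The potential (9) need not be convex when $E$ is convex. An efficient construction that preserves convexity would give ReLU networks that are exact optimal transport maps.

## References

[1] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[2] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[3] C.-H. Chao, W.-F. Sun, B.-W. Cheng, and C.-Y. Lee. On investigating the conservative property of score-based generative models. In *ICML*, 2023.

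[4] S. Chaudhari, S. Pranav, and J. M. F. Moura. Gradient networks. arXiv:2404.07361, 2024.

[5] A. Daniely. Depth separation for neural networks. In *COLT*, 2017.

[6] D. Elbrächter, D. Perekrestenko, P. Grohs, and H. Bölcskei. Deep neural network approximation theory. *IEEE Transactions on Information Theory*, 67, 2021.

[7] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

[8] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555, 1994.

[9] C. Fiedler, M. Fornasier, T. Klock, and M. Rauchensteiner. Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples. arXiv:2101.07150, 2021.

[10] S. Hurault, A. Leclaire, and N. Papadakis. Gradient step denoiser for convergent plug-and-play. In *ICLR*, 2022.

[11] D. J. Im, M. I. Belghazi, and R. Memisevic. Conservativeness of untied auto-encoders. In *AAAI*, 2016.

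[12] H. Kamyshanska and R. Memisevic. The potential energy of an autoencoder. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37, 2015.

[13] E. R. Kolchin. Algebraic groups and algebraic dependence. *American Journal of Mathematics*, 90:1151–1164, 1968.

[14] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55, 1986.

[15] A. Martins and R. Astudillo. From softmax to sparsemax: a sparse model of attention and multi-label classification. In *ICML*, 2016.

[16] E. T. Reehorst and P. Schniter. Regularization by denoising: clarifications and new interpretations. *IEEE Transactions on Computational Imaging*, 5, 2019.

[17] T. Salimans and J. Ho. Should EBMs model the energy or the score? In *ICLR Workshop on Energy Based Models*, 2021.

[18] S. Saremi. On approximating $\nabla f$ with neural networks. arXiv:1910.12744, 2019.

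[19] Y. Song and S. Ermon. Generative modeling by estimating gradients of the data distribution. In *NeurIPS*, 2019.

[20] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23, 2011.

[21] V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376:107485, 2021.

[22] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[23] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *COLT*, 2018.

[24] S. Zhang, J. Lu, and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. *Journal of Machine Learning Research*, 25, 2024.
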